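\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}

\begin{document}

\title[Countably many bets without a field]{Countably many bets without a field: complexity and independence from ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern and Kadane compare four systems of countably many bets and characterize coherence in each when the priced events form a field. How complicated can coherence be otherwise? For countably many cylinder events in a sequence of integer observations, it is $\bP^1_2$-complete in all four systems, and the existence of a coherent extension can be independent of ZFC even for computable events and prices. In the system which asks only that price and balance converge, the same happens for coin tosses. There, the coin biases which are coherent on a collection of cylinder events can form any $\bP^1_2$ set, and the extension problem is $\bS^1_3$-complete.
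\end{abstract}

\maketitle

\section{Betting without a Field}
\label{intro}

Suppose that you post a price $P(A)$ for each event $A$ in a collection $\cC$ of subsets of $\Omega$. At that price, a broker may make you buy or sell any amount of a ticket which pays $1$ if $A$ occurs. When the broker is limited to finitely many bets, the structure of $\cC$ is immaterial: you avoid sure loss exactly when $P$ extends to a finitely additive probability (de Finetti \cite{deFinetti}, Heath and Sudderth \cite{Heath}). In particular, such prices can be extended to any larger collection.

Adams \cite{Adams}, Beam \cite{Beam}, and Stern and Kadane \cite{SK} allow countably many bets. We use the framework of \cite{SK}. A \emph{portfolio} is a sequence $(\alpha_i,F_i)_{i\ge1}$ of real stakes and events of $\cC$. Its $n$th \emph{payoff} is $f_n=\sum_{i\le n}\alpha_iI_{F_i}$, its \emph{price} is $\sum_i\alpha_iP(F_i)$, and its \emph{balance} is $B=\sum_i\alpha_i(I_{F_i}-P(F_i))$. Convergence always means convergence to a finite limit.

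\begin{definition}
The betting systems of \cite{SK} admit a portfolio under the following conditions.

\textbf{System 1}: all but finitely many stakes vanish.

\textbf{System 2}: $\sum_i|\alpha_i|P(F_i)<\infty$, and the balance converges everywhere.

\textbf{System 2B}: $\sum_i|\alpha_i(I_{F_i}-P(F_i))|$ is a bounded function.

\textbf{System 2A}: $\sum_i|\alpha_i(I_{F_i}-P(F_i))|$ is finite everywhere.

\textbf{System 3}: the price converges, and the balance converges everywhere.

\noindent $P$ is coherent in a system if no portfolio of that system has $\sup_\Omega B<0$.
\end{definition}

Coherence passes to subcollections, and single bets force coherent prices into $[0,1]$. On a field, coherence in systems 2, 2A and 2B amounts to being a countably additive probability. System 3 requires in addition that $\Omega$ be a finite union of atoms (\cite{Beam}, \cite[Theorems 1, 3 and 4]{SK}). Examples 1--3 of \cite{SK} show that, in each of these four systems, coherent prices may have no coherent extension to the generated field.

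This leaves two questions. Is there some other criterion for coherence on an arbitrary collection? And can one determine which coherent prices extend to a given larger collection? We prove lower bounds for both.

Complexity is measured in the projective hierarchy \cite{Kechris}. A subset of a Polish space is $\bS^1_2$ if it is defined by a formula $\exists y\,\forall z\,R$, where $R$ is Borel and $y,z$ range over Polish spaces. The complements of these sets are $\bP^1_2$, and the projections of $\bP^1_2$ sets are $\bS^1_3$. Let $\N=\{0,1,\ldots\}$. A member of a class is \emph{complete} if every subset of $\{0,1\}^\N$ in the class is its preimage under a continuous map. A $\bP^1_2$-complete set is not $\bS^1_2$. Thus it cannot be described by the existence of a measure with some Borel property, nor by a Borel condition imposed on all sequences of events, nor by any countable combination of such criteria.

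In our constructions an outcome is a sequence of observations. Every event is a \emph{cylinder event}, that is, it is determined by a fixed finite number of observations. A list of such events is \emph{computable} if an algorithm gives that number for each event and decides from those observations whether the event occurs.

Section \ref{all} treats integer observations and the four countable systems simultaneously. There, coherence is $\bP^1_2$-complete, and one computable extension problem is independent of ZFC. Section \ref{coins} treats coin tosses in system 3 and identifies all possible sets of coherent biases. Section \ref{ext} shows that in system 3 finitely many new events can always be priced, while for countably many the problem is $\bS^1_3$-complete. All independence statements assume that ZFC is consistent.

Infinite families of forecasts have also been studied through scoring rules, by Schervish, Seidenfeld and Kadane \cite{SSK} and by Kelley \cite{Kelley}. Nielsen \cite{Nielsen} relates de Finetti's theorem to choice principles. Our independence results retain the axiom of choice. The closest earlier work in method is that of Becker \cite{Becker} and of Becker, Kahane and Louveau \cite{BKL}. It shows that having a subsequence which converges pointwise to zero is a $\bS^1_2$-complete property of sequences of continuous functions; see also \cite[Theorem 37.14]{Kechris} and \cite{GH}. Lemma \ref{feasible} below is a version of that known coding. The additional difficulty here is that the broker is not confined to subsequences, and may use arbitrary stakes, repetitions and cancellations.

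We code $\bS^1_2$ sets as follows.

\begin{definition}
Let $\Lambda$ be $\{0,1\}$ or $\N$. A node is a nonempty finite sequence $s$ in $\Lambda\times\{0,1\}$, and a branch is an infinite one, written $b=(x,y)$. Their sequences of first coordinates are denoted by $\bar s$ and $\bar b$. A tree is a set $T$ of pairs $(s,z)$, with $s$ a node and $z\in\N^{|s|}$, which is closed under truncation. A witness for $b$ is a $z\in\N^\N$ such that $(b|n,z|n)\in T$ for all $n\ge1$. Put
\[
U_T=\{\bar b: b\text{ is a branch with no witness}\}.
\]
\end{definition}

By the usual normal form, the sets $U_T$ are exactly the $\bS^1_2$ subsets of $\Lambda^\N$. We write $\sqsubset$ for ``is a proper initial segment of''. An \emph{antichain} is a set of pairwise incomparable sequences. We fix a computable enumeration $s_1,s_2,\ldots$ of the nodes, without repetitions.

Three classical facts about G\"odel's constructible sets are needed \cite[Chapters 13--15 and 25]{Jech}.
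\begin{enumerate}[label=(L\arabic*)]
\item There is a computable tree $T$ for which ZFC proves that $U_T$ is the set of constructible members of $\Lambda^\N$.
\item It is consistent with ZFC that every set is constructible.
\item It is consistent with ZFC that some $x\in\N^\N$ lies coordinatewise below no constructible sequence. This holds after adding a Cohen real, and it implies that there are nonconstructible reals.
\end{enumerate}

The next two lemmas are used in every section.

\begin{lemma}
\label{upper}
Let $\cC$ be a countable collection of Borel subsets of a Polish space. In each system, the coherent assignments form a $\bP^1_2$ subset of $[0,1]^{\cC}$. Coherence of $P$ on a subcollection is also $\bP^1_2$, jointly in $P$ and a sequence listing the subcollection.
\end{lemma}

\begin{proof}
Incoherence asserts that there are a portfolio, an $\epsilon>0$ and, in system 2B, a bound, such that at every $w\in\Omega$ the requirements of the system hold and $B(w)\le-\epsilon$. The condition following the quantifier on $w$ is Borel in all the variables.
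\end{proof}

\begin{lemma}[Hahn--Schur; see {\cite[Chapter VII]{Diestel}}]
\label{schur}
Let $M$ be countable and let $c_1,c_2,\ldots$ be finitely supported real functions on $M$. If $\sum_{k\in M'}c_n(k)$ converges as $n\to\infty$ for every $M'\subset M$, then $(c_n)$ converges in $\ell^1(M)$. In particular, $\sup_{n,k}|c_n(k)|<\infty$.
\end{lemma}

\section{Betting systems 2, 2A, 2B and 3}
\label{all}

In this section, coherence refers to any fixed one of the four systems. The constructions do not depend on the choice. Let $\Lambda=\N$ and $\Omega=\N^\N\times\N^\N$, where the $n$th observation of the outcome $(x,h)$ is $(x(n),h(n))$. Inequalities between sequences are understood coordinatewise on their common domain.

Theorem \ref{complete} shows that the bound of Lemma \ref{upper} is attained. Theorem \ref{extension} concerns extensions.

\begin{theorem}
\label{complete}
There is a countable collection of cylinder events on which the set of coherent price assignments is $\bP^1_2$-complete.
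\end{theorem}

\begin{theorem}
\label{extension}
For every $\bS^1_2$ set $U\subset\N^\N$, there are countable collections $\cC\subset\cD$ of cylinder events and a coherent $P$ on $\cC$ such that:
\begin{enumerate}[label=(\roman*)]
\item $P$ extends coherently to $\cC\cup\mathcal E$ for every finite $\mathcal E\subset\cD$;
\item $P$ extends coherently to $\cD$ iff some $x\in\N^\N$ lies below no member of $U$.
\end{enumerate}
\end{theorem}

Both theorems use the same events. Write $U=U_T$. Say that $h\in\N^\N$ \emph{marks} the node $s_i$ in either of two cases:
\begin{enumerate}[label=(\alph*)]
\item $h(0)=0$ and $h(i)>0$;
\item $0<h(0)<|s_i|$, and there is no $z\le h$ with $(s_i,z)\in T$.
\end{enumerate}
Say that $h$ \emph{selects} $s$ if it marks $s$ and marks no node $t\sqsubset s$. The selected nodes form an antichain, and by (a) every antichain is the set selected by some $h$ with $h(0)=0$. For a node $s$ and a finite, possibly empty, sequence $u$ in $\N$, define
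\begin{align*}
A_s&=\{(x,h): h\text{ selects }s\text{ and }x\le\bar s\},\\
A_*&=\{(x,h):h(0)=0\},\qquad [u]=\{(x,h):u\sqsubset x\}.
\end{align*}
These are distinct cylinder events, and they are computable if $T$ is. Let $\cC$ consist of $A_*$ and the $A_s$, and let $\cD$ contain also the $[u]$. Let $P=0$ on $\cC$. For $x\in\N^\N$, let $Q_x$ be the extension of $P$ to $\cD$ with $Q_x([u])=1$ if $u\sqsubset x$, and $Q_x([u])=0$ otherwise.

\begin{proof}[Proof of Theorems \ref{complete} and \ref{extension}]
Lemmas \ref{book} and \ref{nobook}(i) below give
\begin{equation}
\label{key}
Q_x\text{ is coherent}\iff\text{there is no }g\in U\text{ with }x\le g.
\end{equation}
For $x\in\{0,1\}^\N$, let $e(x)=(x(0),1-x(0),x(1),1-x(1),\ldots)$. Then $e(x)\le e(x')$ only if $x=x'$. Take a $\bS^1_2$-complete $V\subset\{0,1\}^\N$ and let $U=e(V)$. The map $x\mapsto Q_{e(x)}$ is continuous, and its value is coherent exactly when $x\notin V$. With Lemma \ref{upper}, this proves Theorem \ref{complete}.

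Now let $U$ be arbitrary. Lemma \ref{nobook}(ii) gives the coherence of $P$ and part (i) of Theorem \ref{extension}. The ``if'' direction of part (ii) follows from \eqref{key}. Conversely, let $\nu$ be the measure which Lemma \ref{book} associates with a coherent extension. Choose $x$ such that $\nu\{\xi:\xi(j)>x(j)\}\le2^{-j-2}$ for every $j$. Every $g\ge x$ then has $\nu\{\xi:\xi\le g\}\ge1/2$, so $g\notin U$.
\end{proof}

\begin{lemma}
\label{book}
Let $Q$ be a coherent extension of $P$ to $\cD$. There is a Borel probability $\nu$ on $\N^\N$ with $Q([u])=\nu\{\xi:u\sqsubset\xi\}$ for all $u$. It satisfies $\nu\{\xi:\xi\le g\}=0$ for every $g\in U$.
\end{lemma}

\begin{proof}
A portfolio belongs to all four systems if its price converges absolutely and $\sum_i|\alpha_i|I_{F_i}$ is bounded. We use only such portfolios.

Finite portfolios force $Q(\Omega)=1$ and $\sum_kQ([uk])\le Q([u])$. Stake $1$ on $[u]$ and $-1$ on each $[uk]$. The balance is the constant $\sum_kQ([uk])-Q([u])$, which must therefore vanish. Kolmogorov's consistency theorem now gives $\nu$.

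Let $g\in U$, and let $b=(g,y)$ have no witness. Every $h$ with $h(0)>0$ marks some $b|n$. Otherwise there would be arbitrarily long $z\le h$ with $(b|n,z)\in T$, where $n=|z|$, and K\"onig's lemma would produce a witness. Hence $A_*$ and the disjoint events $A_{b|n}$, $n\ge1$, cover $\{(x,h):x\le g\}$. The rest of $\Omega$ is partitioned by the events $[u]$ for which $u$ is $\sqsubset$-minimal with $u\not\le g$.

Stake $-1$ on each of these events. At every outcome at least one and at most three of them occur. Their prices add up to $1-\nu\{\xi:\xi\le g\}$. Thus $B\le-\nu\{\xi:\xi\le g\}$ everywhere, and coherence gives the conclusion.
\end{proof}

To exclude every other strategy of the broker, we dominate the stakes by a measure. Let $\langle s\rangle$ denote the set of branches which extend $s$.

\begin{lemma}
\label{weights}
Let weights $a_s\ge0$ on the nodes have a finite sum over every antichain. There are a finite set $\Phi$ of branches and a finite Borel measure $\mu$ on the branches such that $a_s\le\mu(\langle s\rangle)$ whenever $\langle s\rangle\cap\Phi=\emptyset$.
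\end{lemma}

\begin{proof}
Include the empty sequence, with weight $0$. Let $m(s)$ be the supremum of the total weights of antichains of extensions of $s$, with $s$ itself allowed. Then
\begin{equation}
\label{recursion}
m(s)=\max\Big\{a_s,\sum_{t\text{ child of }s}m(t)\Big\}.
\end{equation}
Every antichain $M$ satisfies $\sum_{s\in M}\min\{m(s),1\}<\infty$. Indeed, above each $s\in M$ there is an antichain of weight at least $\frac12\min\{m(s),1\}$, and the union of these is an antichain. It follows that $R=\{s:m(s)=\infty\}$ contains no infinite antichain, and that $m$ is summable over every antichain disjoint from $R$.

The set $R$ is closed under initial segments. By \eqref{recursion} and the last observation, each member of $R$ has a child in $R$, and it has only finitely many. Thus $R$ is the set of initial segments of a compact set $\Phi$ of branches. If $\Phi$ had an accumulation point $b$, the nodes at which the other members of $\Phi$ first leave $b$ would form an infinite antichain in $R$. Hence $\Phi$ is finite.

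The minimal sequences outside $R$ form an antichain. Give each such $r$ the mass $m(r)$, so that the total mass is finite. By \eqref{recursion}, we can recursively divide the mass of a sequence among its children so that each child $t$ receives at least $m(t)$. These masses define a finite measure $\mu$ with $\mu(\langle s\rangle)\ge m(s)\ge a_s$ for all $s\notin R$.
\end{proof}

\begin{lemma}
\label{nobook}
Let $x\in\N^\N$.
\begin{enumerate}[label=(\roman*)]
\item If $x$ lies below no member of $U$, then $Q_x$ is coherent on $\cD$.
\item Without this assumption, $Q_x$ is coherent on $\cC\cup\{[u]:|u|\le N\}$ for every $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a portfolio whose balance $B$ converges everywhere, as it does in all four systems. Let $c_n(s)$ be the total stake on $A_s$ among its first $n$ bets. Call $\xi\in\N^\N$ \emph{neutral} if $I_{[u]}(\xi,h)=Q_x([u])$ for every $[u]$ which the portfolio uses. Let $\cN_\xi=\{s:\xi\le\bar s\}$.

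Fix a neutral $\xi$. Only the bets on $\cC$ contribute to the balance at $(\xi,h)$. Taking $h\equiv0$ shows that the total stake on $A_*$ converges. Taking the other $h$ with $h(0)=0$ then shows that $\sum_{s\in M}c_n(s)$ converges for every antichain $M\subset\cN_\xi$. By Lemma \ref{schur}, $c(s)=\lim_nc_n(s)$ exists on $\cN_\xi$ and is absolutely summable over each such antichain. Moreover,
\begin{equation}
\label{balance}
B(\xi,h)=\sum\{c(s):s\in\cN_\xi,\ h\text{ selects }s\}\qquad\text{if }h(0)>0.
\end{equation}

(i) The sequence $x$ is neutral. Apply Lemma \ref{weights} with $a_s=|c(s)|$ on $\cN_x$ and $a_s=0$ elsewhere, obtaining $\Phi$ and $\mu$.

We attach a sequence $k_b\in\N^\N$ to each branch $b$. If $x\le\bar b$, then $\bar b\notin U$, so $b$ has a witness. Let $k_b$ be one. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} lets us make this choice $\mu$-measurable. If $x\not\le\bar b$, let $k_b$ be constantly equal to the least $n\ge1$ with $b|n\notin\cN_x$. In both cases, if $h\ge k_b$ and $h(0)>0$, then $h$ marks no initial segment of $b$ which lies in $\cN_x$.

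Given $\epsilon>0$, choose $h$ such that $h(0)>0$, $h\ge k_b$ for all $b\in\Phi$, and
\[
\mu\{b:k_b(j)>h(j)\}<\epsilon2^{-j-1}\qquad(j\in\N).
\]
For the nodes $s\in\cN_x$ which $h$ selects, the sets $\langle s\rangle$ are disjoint subsets of $\{b:k_b\not\le h\}$. In particular they miss $\Phi$. By \eqref{balance},
\[
|B(x,h)|\le\mu\{b:k_b\not\le h\}<\epsilon.
\]
Therefore $\sup B\ge0$.

(ii) Here the sequences $\xi^k=(x(0),\ldots,x(N-1),k,0,0,\ldots)$ are all neutral, and the sets $\cN_{\xi^k}$ decrease with $k$. Fix $h$ with $h(0)=N+1$. Every selected node has length greater than $N$, so it belongs to only finitely many $\cN_{\xi^k}$. By \eqref{balance} and absolute summability, $B(\xi^k,h)\to0$. Again $\sup B\ge0$.
\end{proof}

\begin{example}
\label{indep}
There are computable collections $\cC\subset\cD$ of cylinder events with the following properties in each of systems 2, 2A, 2B and 3. ZFC proves that $P=0$ is coherent on $\cC$ and extends coherently to any finitely many further events of $\cD$. ZFC neither proves nor refutes that $P$ extends coherently to $\cD$.
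\end{example}

\begin{proof}
Use the tree of (L1) in Theorem \ref{extension}. There is no coherent extension under (L2), and there is one under (L3).
\end{proof}

\section{Betting system 3 and coin tosses}
\label{coins}

From now on $\Lambda=\{0,1\}$ and $\Omega=\{0,1\}^\N$. By compactness, a finitely additive probability on the cylinder events is countably additive. The results recalled in Section \ref{intro} therefore imply that systems 1, 2, 2A and 2B have the same coherent prices on every collection of cylinder events. Only system 3 remains to be understood.

Let $P_\theta$ make the tosses independent, each equal to $1$ with probability $\theta\in(0,1)$. Define
\[
S(\cC)=\{\theta\in(0,1):P_\theta\text{ is system-3-coherent on }\cC\}.
\]
If $\cC$ is a field of cylinder events, \cite[Theorem 3]{SK} leaves two possibilities: $S(\cC)=(0,1)$ when $\cC$ is finite, and $S(\cC)=\emptyset$ otherwise. Theorem \ref{biases} shows that, without the field assumption, Lemma \ref{upper} is the only restriction.

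\begin{theorem}
\label{biases}
A set $S\subset(0,1)$ equals $S(\cC)$ for some collection $\cC$ of cylinder events iff $S$ is $\bP^1_2$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{upper}, since the prices are continuous in $\theta$. For sufficiency, Lemmas \ref{limits} and \ref{feasible} prepare the collection \eqref{events}. Lemma \ref{bad} proves that $S(\cC)\subset S$ for this collection, and Lemma \ref{good} proves the other inclusion.
\end{proof}

\begin{lemma}
\label{limits}
On any sample space, let $P$ take values in $[0,1]$, and let $\phi_1,\phi_2,\ldots$ be finite portfolios.
\begin{enumerate}[label=(\roman*)]
\item If their payoffs converge pointwise to $f$ and their prices converge to $p$, then $f-p$ is a balance in system 3.
\item If their payoffs are pointwise bounded and their prices tend to $\infty$, then $P$ is system-3-incoherent.
\end{enumerate}
\end{lemma}

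\begin{proof}
Let $\phi_0=0$. At stage $n$, list $r_n$ copies of $(\phi_n-\phi_{n-1})/r_n$, where $r_n$ is so large that one copy has total absolute stake at most $1/n$. Throughout stage $n$, the accumulated payoff is within $1/n$ of a convex combination of the payoffs of $\phi_{n-1}$ and $\phi_n$. The same holds for the price. This proves (i). For (ii), divide each $\phi_n$, for large $n$, by its price. Then (i) gives the balance $-1$.
\end{proof}

Fix a tree $T$. Call a finite set of nodes \emph{feasible} if it is an antichain, or if it is a chain $t_0\sqsubset\cdots\sqsubset t_{k-1}$ and there is $z\in\N^k$ with
\[
(t_{k-1}|k,z)\in T,\qquad z(j)\le|t_j|\quad(j<k).
\]
An infinite set is feasible if all its finite subsets are. Bounding a path through a tree by the enumeration of a sparse set is a standard device; compare Solovay \cite{Solovay}.

\begin{lemma}
\label{feasible}
\begin{enumerate}[label=(\roman*)]
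\item Subsets of feasible sets are feasible.
\item If $b$ has no witness, a feasible set contains only finitely many initial segments of $b$.
\item Every infinite set of nodes has an infinite subset which either is feasible or lies along a branch with no witness.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z$ works for a chain, then $z|l$ works for any subchain of size $l\ge1$.

(ii) Let $t_0\sqsubset t_1\sqsubset\cdots$ be a feasible set of initial segments of $b$. For every $k\ge2$ there is $z$ with $(b|k,z)\in T$ and $z(j)\le|t_j|$ for $j<k$. K\"onig's lemma gives a witness for $b$.

(iii) By Ramsey's theorem, the set contains an infinite antichain or an infinite chain. An antichain is feasible. A chain lies along a branch. If this branch has a witness $z$, pass to a subchain with $|t_j|\ge z(j)$ for all $j$, which is feasible.
\end{proof}

We turn feasible sets into events. Let $D_1,D_2,\ldots$ be events, called \emph{triggers}, which depend on disjoint finite blocks of tosses and differ from $\emptyset$ and $\Omega$. Define cylinder events recursively by
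\begin{equation}
\label{greedy}
A_i=\big\{w\in D_i:\{s_j:j<i,\ w\in A_j\}\cup\{s_i\}\text{ is feasible}\big\}.
\end{equation}
The \emph{pattern} $\{s_i:w\in A_i\}$ of an outcome $w$ is always feasible. It equals $\{s_i:w\in D_i\}$ whenever the latter set is feasible. Hence every feasible set is the pattern of some outcome, and the tosses outside the trigger blocks can be prescribed freely.

Now let $S\subset(0,1)$ be $\bP^1_2$. For a finite or infinite binary sequence $x$, put $v(x)=\sum_nx(n)2^{-n-1}$. Choose $T$ with $U_T=\{x:v(x)\notin S\}$. Let
\[
\theta_i=v(\bar s_i),\qquad\delta_i=2^{-|s_i|},\qquad N_i=i^i.
\]
Reserve for each $i$ three blocks of tosses, of lengths $2i$, $N_i\delta_i^{-2}$ and $N_i$, with all blocks disjoint. The trigger $D_i$ occurs if the first block reads $0101\ldots01$ and the proportion of ones in the second is within $2\delta_i$ of $\theta_i$. Let $H_i$ be the number of ones in the third block. With $A_i$ as in \eqref{greedy}, put
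\begin{equation}
\label{events}
E_{i,j}=A_i\cup\{H_i=j\},\qquad\cC=\{E_{i,j}:i\ge1,\ 1\le j\le N_i\}.
\end{equation}

We have $P_\theta(A_i)\le P_\theta(D_i)\le4^{-i}$. Thus, with probability at least $2/3$ and independently of $D_i$, no earlier trigger occurs. In that case $D_i$ implies $A_i$. By Chebyshev's inequality, the proportion in the second block differs from $\theta$ by more than $\delta_i$ with probability at most $1/(4N_i)$. Consequently,
\begin{align}
N_iP_\theta(A_i)&\ge\tfrac12\big(i\theta(1-\theta)\big)^i&&\text{if }|\theta-\theta_i|\le\delta_i,\label{near}\\
N_iP_\theta(A_i)&\le4^{-i}&&\text{if }|\theta-\theta_i|>3\delta_i.\label{far}
\end{align}

\begin{lemma}
\label{bad}
If $\theta\in(0,1)\setminus S$, then $P_\theta$ is system-3-incoherent on $\cC$.
\end{lemma}

\begin{proof}
There is a branch $b$ with no witness and with $v(\bar b)=\theta$. For each $i$ with $s_i\sqsubset b$, let $\phi_i$ stake $1$ on each of $E_{i,1},\ldots,E_{i,N_i}$. Its price is at least $N_iP_\theta(A_i)$, which tends to $\infty$ by \eqref{near}. Its payoff is $0$ or $1$ outside $A_i$. By Lemma \ref{feasible}(ii), every outcome lies in only finitely many of these $A_i$. The payoffs are therefore pointwise bounded, and Lemma \ref{limits}(ii) applies.
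\end{proof}

\begin{lemma}
\label{good}
If $\theta\in S$, every balance in system 3 on $\cC$ has expectation $0$ under $P_\theta$. In particular, $P_\theta$ is system-3-coherent on $\cC$.
\end{lemma}

\begin{proof}
The payoffs $f_n$ of a portfolio in system 3 converge pointwise. We show that they have an integrable majorant. Let $\beta_n(i,j)$ be the total stake on $E_{i,j}$ among the first $n$ bets. Put $\beta_n(i,0)=0$ and $\sigma_n(i)=\sum_j\beta_n(i,j)$. Then
\begin{equation}
\label{payoff}
f_n(w)=\sum_{i:\,w\notin A_i}\beta_n(i,H_i(w))+\sum_{i:\,w\in A_i}\sigma_n(i).
\end{equation}

On the compact space $\prod_i\{0,\ldots,N_i\}$, consider the continuous functions $g_n(u)=\sum_i\beta_n(i,u_i)$. Every $u$ is the value of $(H_i)$ at an outcome with empty pattern, so the $g_n$ are pointwise bounded. In particular, each $\beta_n(i,j)$ is bounded in $n$. By the Baire category theorem, the $g_n$ are uniformly bounded on some set obtained by fixing finitely many coordinates. Changing those coordinates alters $g_n$ by an amount which is bounded in $n$. Hence $K=\sup_{n,u}|g_n(u)|<\infty$. The first sum in \eqref{payoff} is a value of $g_n$, so it is bounded by $K$. Also
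\[
\sigma(i):=\sup_n|\sigma_n(i)|\le KN_i.
\]

Let $J=\{i:|\theta-\theta_i|\le3\delta_i\}$. We claim that $\sigma$ is bounded on $J$. Otherwise, take an infinite subset of $J$ along which $\sigma(i)\to\infty$. A branch $b$ passing through infinitely many of the corresponding nodes has $v(\bar b)=\theta\in S$, and so has a witness. By Lemma \ref{feasible}(iii), there is a further infinite subset $M$ such that $\{s_i:i\in M\}$ is feasible. For every $M'\subset M$, some outcome has pattern $\{s_i:i\in M'\}$ and all $H_i=0$. At this outcome $f_n=\sum_{i\in M'}\sigma_n(i)$. Lemma \ref{schur} shows that $\sigma$ is bounded on $M$, a contradiction.

We have $|f_n|\le K+\sum_i\sigma(i)I_{A_i}$. By the claim and \eqref{far},
\[
\sum_i\sigma(i)P_\theta(A_i)\le\sum_{i\in J}\sigma(i)4^{-i}+K\sum_{i\notin J}4^{-i}<\infty.
\]
By dominated convergence, the expectation of $\lim f_n$ is the price of the portfolio.
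\end{proof}

\begin{example}
\label{nonconstructible}
There is a computable collection of cylinder events on which $P_\theta$ is system-3-coherent iff $\theta$ is not constructible. Whether some $\theta\in(0,1)$ gives system-3-coherent prices on this collection is independent of ZFC.
\end{example}

\begin{proof}
A real number in $[0,1]$ is constructible iff its binary expansions are. We may therefore use the tree of (L1), which makes the events \eqref{events} computable. Independence follows from (L2) and (L3).
\end{proof}

\section{Extensions in betting system 3}
\label{ext}

By Lemma \ref{upper}, the existence of a coherent extension is a $\bS^1_3$ condition. Theorem \ref{sigma3} shows that this bound is attained in system 3, even when the given prices are coherent and come from a fair coin. We regard sequences of cylinder events as points of a countable product of countable discrete spaces.

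\begin{theorem}
\label{sigma3}
For every tree $T$ there are collections $\cC\subset\cD$ of cylinder events such that $P_{1/2}$ is system-3-coherent on $\cC$, and its restriction to $\cC$ has a system-3-coherent extension to $\cD$ iff $U_T\ne\{0,1\}^\N$.

The set of pairs of sequences $((C_k),(A_i))$ of cylinder events for which the fair-coin prices of the $C_k$ have a system-3-coherent extension to all the listed events is $\bS^1_3$-complete.
\end{theorem}

For this construction, let the trigger $D_i$ be the event that a single reserved toss equals $1$, and define $A_i$ by \eqref{greedy}. A \emph{bar} is a finite set $\tau$ of nodes such that every $x\in\{0,1\}^\N$ extends $\bar s$ for some $s\in\tau$. Enumerate the bars computably as $\tau_1,\tau_2,\ldots$. Let $R_k$ be the event that a further reserved block of $k$ tosses contains only ones, with all blocks disjoint. Put
\[
C_k=R_k\cap\bigcup_{s_i\in\tau_k}A_i,\qquad\cC=\{C_k:k\ge1\},\qquad\cD=\cC\cup\{A_i:i\ge1\}.
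\]
These events are distinct, and $p_k=P_{1/2}(C_k)$ satisfies $0<p_k\le2^{-k}$.

\begin{proof}[Proof of Theorem \ref{sigma3}]
By Lemma \ref{stakes} below, the payoffs of a portfolio in system 3 on $\cC$ are dominated by a multiple of $\sum_kI_{C_k}$. Its balance thus has expectation $0$ under $P_{1/2}$, which proves coherence on $\cC$.

Suppose that $x\notin U_T$. For each $k$, choose $s_{i(k)}\in\tau_k$ with $\bar s_{i(k)}\sqsubset x$. Choose an outcome $w_k$ with pattern $\{s_{i(k)}\}$ at which $R_k$ occurs and no other $R_l$ does. Then $A_{i(k)}$ and $C_k$ are the only events of $\cD$ containing $w_k$. No event of $\cD$ contains the zero sequence $w_0$. Let $Q$ put mass $p_k$ at $w_k$ and the remaining mass at $w_0$, so that $Q(C_k)=p_k$. By Lemma \ref{stakes}, the payoffs of any portfolio in system 3 on $\cD$ are uniformly bounded on $\{w_0,w_1,\ldots\}$. Its balance therefore has expectation $0$ under $Q$, and $Q$ is a coherent extension.

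Conversely, let $Q$ be any coherent extension, and let $Z=\{s_i:Q(A_i)=0\}$. Finite portfolios force $0<p_k\le\sum_{s_i\in\tau_k}Q(A_i)$, so $Z$ contains no bar. By compactness, some $x$ extends no $\bar s$ with $s\in Z$. Suppose that a branch $b=(x,y)$ had no witness. For each $s_i\sqsubset b$, consider the single bet with stake $i/Q(A_i)$ on $A_i$. Its price is $i$, and these payoffs are pointwise bounded by Lemma \ref{feasible}(ii). This contradicts coherence, by Lemma \ref{limits}(ii). Hence $x\notin U_T$.

Finally, let $Y\subset\{0,1\}^\N$ be $\bS^1_3$. There is a $\bS^1_2$ set $V$ such that $r\in Y$ iff $(r,x)\notin V$ for some $x\in\{0,1\}^\N$. The normal form of $V$ gives trees $T(r)$ with $U_{T(r)}=\{x:(r,x)\in V\}$, where the membership of $(s,z)$ in $T(r)$ depends only on the first $|s|$ terms of $r$. Each event constructed above depends on finitely many such memberships. The construction is thus a continuous reduction of $Y$ to the extension problem. Lemma \ref{upper} gives the upper bound.
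\end{proof}

\begin{lemma}
\label{stakes}
Suppose that the finite sums $f_n=\sum_ia_n(i)I_{A_i}+\sum_kc_n(k)I_{C_k}$ converge pointwise. Then $\sup_{n,k}|c_n(k)|<\infty$. For each $x\notin U_T$, also $\sup\{|a_n(i)|:n\ge1,\ \bar s_i\sqsubset x\}<\infty$.
\end{lemma}

\begin{proof}
Filling the blocks of the $R_k$ with zeros removes the second sum and leaves the first unchanged. So each sum converges pointwise. Evaluating them where just one of their events occurs shows that each coefficient is bounded in $n$. If either conclusion fails, the corresponding bounds tend to $\infty$ along an infinite set $J$ of indices. By Lemma \ref{schur}, we reach a contradiction once we find an infinite $M\subset J$ such that, for every $M'\subset M$, some outcome lies in exactly those events of that sum which are indexed by $M'$.

For the $A_i$ with $\bar s_i\sqsubset x$, Lemma \ref{feasible}(iii) provides $M$, because every branch $(x,y)$ has a witness.

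For the $C_k$, it suffices to find one feasible set which meets $\tau_k$ for infinitely many $k\in J$. We can then take it as the pattern and switch the $R_k$ on and off freely. If some node belongs to infinitely many of these bars, use that node alone. Otherwise, since there are finitely many nodes of each length, we can choose distinct $k_1,k_2,\ldots$ in $J$ such that all nodes of $\tau_{k_l}$ have length greater than $l$. Choose $t_l\in\tau_{k_l}$ with $\bar t_l\sqsubset0^l111\ldots$. Each $\bar t_l$ begins with $0^l1$, so the $t_l$ form an antichain, which is feasible.
\end{proof}

\begin{example}
There are computable collections $\cC\subset\cD$ of cylinder events such that the fair-coin prices on $\cC$ are system-3-coherent, and have a system-3-coherent extension to $\cD$ iff there is a nonconstructible real.
\end{example}

\begin{proof}
Apply the construction of Theorem \ref{sigma3} to the tree of (L1).
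\end{proof}

The last result shows that infinitely many new events are necessary for any failure of extension in system 3.

\begin{proposition}
\label{finite}
On any sample space, a system-3-coherent $P$ on $\cC$ has a system-3-coherent extension to $\cC\cup\mathcal E$ for every finite collection of events $\mathcal E$.
\end{proposition}

\begin{proof}
It suffices to add one event $E\notin\cC$. By Lemma \ref{limits}(i), the balances in system 3 on $\cC$ form a vector space $W$. As in de Finetti's extension argument, price $E$ at
\[
t=\inf\{r:I_E-r\le B\text{ for some }B\in W\}.
\]
Coherence gives $t\in[0,1]$. No function $B+c(I_E-t)$ with $B\in W$ is everywhere at most $-\epsilon<0$. For $c=0$ this is coherence, and for $c>0$ it follows from the definition of $t$. For $c<0$, choose $B'\in W$ with $I_E-t\le B'+\epsilon/(2|c|)$. We would then have $B+cB'\le-\epsilon/2$, contrary to coherence.

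It remains to show that every balance $B_0$ in system 3 on $\cC\cup\{E\}$ has this form. Let $\phi_n$ consist of the first $n$ bets, and let $c_n$ be its total stake on $E$. If a subsequence of $(c_n)$ converges to $c$, delete the bets on $E$ along that subsequence. Lemma \ref{limits}(i) gives $B_0-c(I_E-t)\in W$. Otherwise $|c_n|\to\infty$. Choose $m(n)\ge n$ with $c_{m(n)}\ne0$ and $c_n/c_{m(n)}\to0$. The portfolios $\phi_n-(c_n/c_{m(n)})\phi_{m(n)}$ have total stake $0$ on $E$, and they have the same limiting payoff and price as the $\phi_n$. Hence $B_0\in W$.
\end{proof}

\section{Conclusions}

The characterizations of coherence on fields in \cite{SK} have no $\bS^1_2$ counterpart on general collections, in any of the four countable systems. The definition of coherence already has the lowest possible projective complexity. Table \ref{summary} collects the results for countable collections of cylinder events. The completeness entry for coherence in its third row follows by taking a $\bP^1_2$-complete $S$ in Theorem \ref{biases}.

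\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|c|c|c|}
\hline
Observations & Systems & Coherence & Coherent extension\\
\hline
any & 1 & finite additivity & always exists\\
binary & 2, 2A, 2B & as in system 1 & always exists\\
binary & 3 & $\bP^1_2$-complete & $\bS^1_3$-complete\\
integer & 2, 2A, 2B, 3 & $\bP^1_2$-complete & can be independent of ZFC\\
\hline
\end{tabular}
\caption{Coherence and extension on cylinder events. The first two rows follow from earlier work.}
\label{summary}
\end{table}

The counterexamples to extension in \cite{SK} also admit a much stronger form. In each of the four systems, there are computable coherent prices for which ZFC does not decide whether they extend coherently to a given computable collection. In system 3 these can be the prices of a fair coin. We have not determined the exact projective complexity of the extension problem for integer observations in systems 2, 2A and 2B.

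\begin{thebibliography}{99}

\bibitem{Adams} E.~W. Adams, \emph{On rational betting systems}, Arch. Math. Logik Grundlagenforsch. \textbf{6} (1962), 7--29.

\bibitem{Beam} J.~Beam, \emph{Unfair gambles in probability}, Statist. Probab. Lett. \textbf{77} (2007), 681--686.

\bibitem{Becker} H.~Becker, \emph{Pointwise limits of subsequences and $\Sigma^1_2$ sets}, Fund. Math. \textbf{128} (1987), 159--170.

\bibitem{BKL} H.~Becker, S.~Kahane and A.~Louveau, \emph{Some complete $\Sigma^1_2$ sets in harmonic analysis}, Trans. Amer. Math. Soc. \textbf{339} (1993), 323--336.

\bibitem{deFinetti} B.~de Finetti, \emph{Theory of Probability}, vol.~1, Wiley, 1974.

\bibitem{Diestel} J.~Diestel, \emph{Sequences and Series in Banach Spaces}, Springer, 1984.

\bibitem{GH} J.~Greb\'{\i}k and M.~Hru\v{s}\'ak, \emph{No minimal tall Borel ideal in the Kat\v{e}tov order}, arXiv:1708.05322.

\bibitem{Heath} D.~Heath and W.~Sudderth, \emph{On a theorem of de Finetti, oddsmaking, and game theory}, Ann. Math. Statist. \textbf{43} (1972), 2072--2077.

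\bibitem{Jech} T.~Jech, \emph{Set Theory}, third ed., Springer, 2003.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kelley} M.~Kelley, \emph{On accuracy and coherence with infinite opinion sets}, arXiv:2007.14490.

\bibitem{Nielsen} M.~Nielsen, \emph{The strength of de Finetti's coherence theorem}, Synthese \textbf{198} (2021).

\bibitem{SSK} M.~J. Schervish, T.~Seidenfeld and J.~B. Kadane, \emph{Dominating countably many forecasts}, Ann. Statist. \textbf{42} (2014), 728--756.

\bibitem{Solovay} R.~M. Solovay, \emph{Hyperarithmetically encodable sets}, Trans. Amer. Math. Soc. \textbf{239} (1978), 99--122.

\bibitem{SK} R.~B. Stern and J.~B. Kadane, \emph{Coherence of countably many bets}, arXiv:1303.6981.

\end{thebibliography}

\end{document}
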